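# Tight Efficiency Bounds for Symmetric Atomic Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the atomic charging game of Beaude, Lasaulce and Hennebel, in which each of $I$ electric vehicles (EV) selects $C$ consecutive time-slots among $T$. The setting is that of their simulations: identical EV, no exogenous load, and pure Nash equilibria. Three tight bounds are proved on the "efficiency", the ratio of the grid cost at the worst equilibrium to the optimal grid cost. For Joule losses, its supremum over all $I,T,C$ is exactly $7-4\sqrt2\approx1.343$. For a monomial cost of fixed degree $k>1$, it is at most $1+k(k-1)/(6\rho)+O(\rho^{-3/2})$ as the mean load $\rho=IC/T$ grows, uniformly in $T$ and $C$, and a sequence of games attains this bound. For a fixed exponential cost, a memoryless model of transformer aging, its worst value over games with at most $I$ EV is $\exp(\Theta(I^{1/3}))$. The last two lower bounds come from equilibria whose load oscillates with an amplitude of order $\sqrt\rho$.

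*Keywords: charging games, electric vehicle, Nash equilibrium, price of anarchy, Joule losses, transformer aging.*

## I. Introduction

When several EV share a distribution transformer, the losses and the wear that they cause depend on when they charge. If each owner makes this choice alone, the network operator needs to know how far the outcome can be from the best schedule. Beaude, Lasaulce and Hennebel [1] modeled this situation as a game in which every EV charges without interruption and pays the grid cost of the slots that it uses. For a continuum of identical EV, they showed that the efficiency is one under conditions which include a constant exogenous load. For finitely many EV, their simulations suggest that the efficiency is small and approaches one as EV are added. They left two questions open: finding a tight bound in the atomic case, and proving this convergence.

Other work does not give such a tight bound. The analytical efficiency result of the follow-up paper [2] is again nonatomic. Asymptotic optimality is proved in [3], [4] for convex sets of charging profiles, with a rate $1+O(I^{-1/2})$ in [4] for monomial prices on a fixed horizon. Closer to the present model, Gan, Topcu and Low [5] show that the equilibria of a load-flattening protocol with fixed-rate profiles are nearly optimal for large fleets. Exact prices of anarchy are known for polynomial congestion games [6], [7], and scheduling games in which jobs share monomial slot costs are studied in [8]. In [6]–[8], however, the social cost is built from the players' own costs, whereas the grid cost of [1] counts each slot once.

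The present work answers both questions in the case simulated in [1], namely identical EV without exogenous load.

- For Joule losses, the tight bound is $7-4\sqrt2$ (Prop. 6).
- For monomial costs, the efficiency tends to one as the mean load grows, uniformly in the horizon. The worst-case rate is found with its leading constant (Prop. 7).
- For exponential costs and a fixed charging power, convergence fails, and the worst-case efficiency grows like $\exp(\Theta(I^{1/3}))$ (Prop. 8).

The proofs start from one observation: at equilibrium, two slots at distance $C$ have loads which differ by at most one. These unit differences can accumulate over about $\sqrt\rho$ charging durations, but no further.

Sec. II gives the model. Sec. III analyzes the equilibria and constructs inefficient ones. Sec. IV contains the three bounds, and the two longer estimates are proved in the appendices.

*Notations:* $x_+=\max(x,0)$, and $\binom k2=k(k-1)/2$ for real $k$.

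## II. System model

The time-slots are $\mathcal T=\{1,\dots,T\}$, and $1\le C\le T$. A *window* is a set of $C$ consecutive slots of $\mathcal T$. Each of the $I\ge1$ EV chooses a window, that is, a starting time in $\{1,\dots,T-C+1\}$. This is the convention of [2]. In [1] the last slot is never used, which for monomial costs only shifts $T$ by one.

The *load* $n_t$ is the number of EV charging at time $t$, with $n_t=0$ outside $\mathcal T$. An EV pays the sum of $f(n_t)$ over its window. The charging power is absorbed in $f$. The increasing pricing functions of [1] are omitted, since they do not change the equilibria.

**Assumption 1.** The function $f:[0,\infty)\to[0,\infty)$ is strictly increasing and convex.

An *equilibrium* is a pure profile in which no EV can strictly reduce its cost by changing its window. The grid cost is $\mathrm{TC}=\sum_{t\in\mathcal T}f(n_t)$, and $\mathrm{OPT}$ is its minimum over all profiles. As in [1],
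$$\mathrm{Efficiency}=\frac{\max_{\text{equilibria}}\mathrm{TC}}{\mathrm{OPT}}.$$
The game is invariant under the time reversal $t\mapsto T+1-t$.

For $t\in\mathbb Z$, let $S_t$ be the number of EV starting at or before $t$, so that $n_t=S_t-S_{t-C}$. Since $S$ is nondecreasing, telescoping gives
$$\sum_{j=0}^{J-1}n_{t'+jC}\le\sum_{j=0}^{J}n_{t+jC}\qquad(t\le t'\le t+C,\ J\ge1).\tag{1}$$

Write $T=qC+p$ with $0\le p<C$, and let $\rho=IC/T$. For $1\le r\le C$, *column* $r$ consists of the slots $r,r+C,r+2C,\dots$ of $\mathcal T$. Its length $q_r$ is $q+1$ if $r\le p$, and $q$ otherwise. Every window meets every column once, so the loads of each column sum to $I$. Set $z_t=I/q_r$ for $t$ in column $r$. By Jensen's inequality,
$$\mathrm{OPT}\ge\sum_{t\in\mathcal T}f(z_t)\ge Tf(\rho).\tag{2}$$

## III. Symmetric atomic charging game: equilibrium analysis

### A. General properties

**Proposition 1** *(Local and global equilibrium conditions).* At any equilibrium,
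$$|n_{t+C}-n_t|\le1\qquad(1\le t\le T-C),\tag{3}$$
and any two windows $A,B$, used or not, satisfy
$$\sum_{t\in A}f(n_t)\le\sum_{t\in B}f(n_t+1).\tag{4}$$

*Proof.* Let $D_t=n_{t+C}-n_t=S_{t+C}-2S_t+S_{t-C}$. If $s\le t$ and $S_s=S_t$, then $D_s\le D_t$.

Suppose that $D_t\le-2$ for some $1\le t\le T-C$. Then $n_t>0$, so there is a latest used starting time $s\le t$, and $D_s\le-2$. By waiting one slot, an EV starting at $s$ replaces $f(n_s)$ with the smaller value $f(n_{s+C}+1)$, a contradiction. Time reversal excludes $D_t\ge2$.

For (4), let $F_s=\sum_{t=s}^{s+C-1}f(n_t)$ for $s\in\mathbb Z$. The difference $F_{s+1}-F_s$ has the sign of $D_s$. The smallest maximizer $s$ of $F$ therefore satisfies $D_{s-1}>0\ge D_s$, which forces $S_{s-1}\ne S_s$. Hence some EV starts at $s$ and pays at least the left side of (4). In $B$ it would pay at most the right side. ∎

**Proposition 2** *(Size of the oscillations).* At any equilibrium, for all $t\in\mathcal T$,
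$$|n_t-z_t|\le U:=\min\{q,\ 7\sqrt\rho+8\}.$$

*Proof.* Since $z_t$ is the mean load of its column, (3) gives the bound $q$. Let $J=\lceil\sqrt\rho\rceil$. It remains to treat the case $q\ge J$.

Let $t<t'$ lie in a common window. Apply (1) to $J$ consecutive slots of the column of $t'$ which include $t'$. By (3), each term on the left is at least $n_{t'}-J+1$, and each term on the right is at most $n_t+J$. Thus
$$n_{t'}\le(1+1/J)\,n_t+2J.$$
By time reversal, this holds for any two slots of a window.

Choose a window $A$ containing the largest load $n_{\max}$ and a window $B$ containing the smallest load $n_{\min}\le\rho$. By (4), $n_a\le n_b+1$ for some $a\in A$ and $b\in B$. Therefore
$$n_{\max}\le(1+1/J)\big[(1+1/J)n_{\min}+2J+1\big]+2J\le n_{\min}+3\rho/J+4J+4,$$
which is at most $n_{\min}+7\sqrt\rho+8$. ∎

**Proposition 3** *(The best equilibrium is optimal).* There is a profile with $n_t\in\{\lfloor z_t\rfloor,\lceil z_t\rceil\}$ for all $t\in\mathcal T$. It is optimal and it is an equilibrium.

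*Proof.* Set $S_{r+(j-1)C}=\lfloor jI/q_r\rfloor$ for $1\le j\le q_r$. This sequence is nondecreasing because $\frac j{q+1}\le\frac jq\le\frac{j+1}{q+1}$ for $j\le q$. It equals $I$ on the last $C$ slots, so it defines a profile, and this profile has the stated loads.

As the column sums are fixed, the profile minimizes $\sum_t\varphi(n_t)$ for every $\varphi$ which is convex on the integers. This applies to $f$, and also to $\varphi(n)=\sum_{v\le n}f(v)$, which gives the potential of the game [1], [9]. ∎

This profile will be called *balanced*.

### B. Two families of inefficient equilibria

**Proposition 4** *(Overlaps and gaps).* Let $a,g\ge1$ be integers, and let $C=a+g$, $I=a+2g$, $T=IC$. There is an equilibrium with $ag$ slots of load two, $ag$ slots of load zero, and load one elsewhere.

*Proof.* From left to right, place $g$ pairs of EV, each pair occupying $2C-a$ slots and overlapping on $a$ of them. Then place $a$ copies of a single EV followed by $g$ idle slots. The total length is $g(2C-a)+a(C+g)=T$.

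A single EV pays $Cf(1)$, the least possible cost. A paired EV pays $gf(1)+af(2)$. If it is removed, every maximal run of idle slots has length $g$, and any two runs are separated by at least $C$ busy slots. Every window then contains at most $g$ idle slots, so it costs this EV at least $gf(1)+af(2)$. ∎

**Proposition 5** *(Oscillating equilibria).* Let $m\ge1$ and $h\ge m(m+1)$ be integers. Put $a_j=h-j$ for $0\le j\le m$. For $1\le j\le m$, let $b_j$ be the largest integer such that $f(a_{j-1})+f(b_j)\le2f(h)$. Then $h\le b_j\le h+j$, and
$$(a_m,b_m,\dots,a_1,b_1,\ h,\ h,\ b_1,a_1,\dots,b_m,a_m)\tag{5}$$
is the load sequence of an equilibrium with $C=2$, $T=4m+2$ and $I\le(2m+1)h$.

*Proof.* Clearly $b_1=h$ and $b_{j+1}\ge b_j$. By convexity,
$$f(a_j)+f(b_j+2)\ge f(a_{j-1})+f(b_j+1)>2f(h),$$
so $b_{j+1}\le b_j+1$. This gives the bounds on $b_j$ and shows that (5) satisfies (3).

To realize the loads, put $\beta_j=\sum_{i=j}^m(b_i-a_i)$, with $\beta_{m+1}=0$. Among the first $2m+1$ slots, start $\beta_j$ EV at the position of $b_j$, and $a_j-\beta_{j+1}$ EV at the position of $a_j$. Here slot $2m+1$ is the position of $a_0=h$. These numbers are nonnegative, since
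$$0\le\beta_{j+1}\le m(m+1)-j(j+1)\le h-j.$$
Add the mirror images of all these EV, except those in the central window. The resulting loads are (5). Since $a_j+b_j\le2h$, we have $I\le(2m+1)h$.

By (3), no shift by one slot is profitable. Every window carries the loads $(h,h)$, $(a_j,b_j)$ or $(a_{j-1},b_j)$, in some order. It therefore costs at most $2f(h)$, and it would cost more than $2f(h)$ if both loads were raised by one. Hence no move to a disjoint window is profitable either. ∎

Both families contain EV which are indifferent between two windows. This is unavoidable: at a strict equilibrium, the proof of (3) gives $n_{t+C}=n_t$, and the profile is optimal by (2).

## IV. Efficiency of the symmetric atomic charging game: main results

### A. The tight bound for Joule losses

**Proposition 6** *(Worst-case efficiency for Joule losses).* For $f(n)=n^2$,
$$\sup_{I,T,C}\mathrm{Efficiency}=7-4\sqrt2=1.3431\ldots$$

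*Proof.* In Prop. 4, $\mathrm{OPT}=IC$ and $\mathrm{TC}=IC+2ag$. The ratio is
$$1+\frac{2ag}{(a+g)(a+2g)},$$
which tends to $7-4\sqrt2$ as $a/g\to\sqrt2$.

For the upper bound, fix an equilibrium. If no slot is idle, Appendix A shows that $\mathrm{TC}\le1.343\,\mathrm{OPT}$. If no slot is shared, the profile is optimal. Suppose then that some slot is idle and some slot is shared.

Call an EV *isolated* if it shares none of its slots. If a maximal idle run ends at $t<T$, an EV starts at $t+1$. By (1) and (3), each of its slots has load at most $n_t+n_{t+C}\le1$, so it is isolated. The same holds on the left of a run.

Let $g$ be the length of the longest idle run. Then $g<C$, since otherwise an EV with a shared slot would move into that run. The run and the nearest $C-g$ slots of an adjacent isolated EV form a window. By (4), every EV pays at most
$$g+4(C-g)=C+3(C-g)<4C.$$
If three EV shared a slot, the window of the middle one would be covered by the other two, and it would pay at least $4C$. Thus all loads are at most two, and every EV has at most $C-g$ shared slots.

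Let $N_0$ and $N_2$ be the numbers of slots with load zero and two, and let $I_0$ be the number of isolated EV. Fix a shared slot, and assign to each maximal idle run the adjacent EV on the side of that slot. No EV is assigned twice, since it would then contain the shared slot. Hence
$$N_0\le gI_0,\qquad 2N_2\le(C-g)(I-I_0).$$
With the Cauchy–Schwarz inequality, this gives
$$I\ge\min(N_0,N_2)\Big(\frac1g+\frac2{C-g}\Big)\ge\min(N_0,N_2)\,\frac{(1+\sqrt2)^2}{C}.$$

Finally, $\mathrm{TC}=IC+2N_2$ and $T=IC-N_2+N_0$. Every integer $n$ satisfies $n^2\ge n$ and $n^2\ge3n-2$, so $\mathrm{OPT}\ge IC+2(N_2-N_0)_+$. Therefore
$$\frac{\mathrm{TC}}{\mathrm{OPT}}\le1+\frac{2\min(N_0,N_2)}{IC}\le1+\frac2{(1+\sqrt2)^2}=7-4\sqrt2.\qquad∎$$

Small games already come close to this value. With $(I,C,T)=(3,2,6)$, the loads $(1,2,1,1,1,0)$ give the ratio $4/3$. With $(I,C,T)=(7,5,35)$, Prop. 4 gives $47/35\approx1.3429$.

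### B. Convergence to one for monomial costs

**Proposition 7** *(Tight rate of convergence).* Fix a real $k>1$ and let $f(n)=n^k$. As $\rho\to\infty$,
$$\mathrm{Efficiency}\le1+\frac{k(k-1)}{6\rho}+O(\rho^{-3/2}),$$
where the implied constant depends only on $k$. Equality holds, up to the error term, along a sequence of games with $C=2$ and $\rho\to\infty$.

*Proof.* Fix an equilibrium, and put $u_t=n_t-z_t$ and $V=\frac1T\sum_tu_t^2$. We have $|z_t-\rho|\le\rho/q$ and $\rho/2\le z_t\le2\rho$. By Prop. 2, $|u_t|\le U$, where $U\le q$ and $U=O(\sqrt\rho)$. Taylor's formula then gives
$$n_t^k=z_t^k+kz_t^{k-1}u_t+\tbinom k2\rho^{k-2}u_t^2+O(\rho^{k-3/2}).$$
Here, replacing $z_t^{k-2}$ by $\rho^{k-2}$ costs $O(\rho^{k-2}U^2/q)$, which is within the error term. The linear terms cancel in each column, so
$$\mathrm{TC}=\sum_tz_t^k+T\rho^k\Big(\tbinom k2\frac V{\rho^2}+O(\rho^{-3/2})\Big).\tag{6}$$
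Appendix B proves the main estimate,
$$V\le\rho/3+O(\sqrt\rho).\tag{7}$$
The upper bound follows from (2), (6) and (7).

For the lower bound, take $h=m(m+1)$ in Prop. 5. Since $j^2\le h$ for $j\le m$,
$$b_j=\big\lfloor(2h^k-(h-j+1)^k)^{1/k}\big\rfloor=h+j+O(1).$$
Thus $z_t=\rho=h+O(1)$ and $V=m^2/3+O(m)=\rho/3+O(\sqrt\rho)$. The balanced profile has $V\le1$. Applying (6) to both profiles concludes the proof. ∎

For fixed $T$ and $C$, this proves the convergence observed in [1]. To interpret the constant, suppose that $C$ divides $T$ and that each EV picks one of $q$ disjoint windows uniformly and independently. The expected value of $V$ is then $\rho(1-1/q)$. In the games just constructed, an equilibrium therefore retains asymptotically one third of the excess Joule losses of uncoordinated random charging.

### C. Failure of convergence for exponential costs

Transformer aging is commonly modeled as an exponential of the hot-spot temperature. Without thermal inertia, this temperature depends only on the current load [2, Sec. II]. Up to a constant factor, a temperature rise proportional to the load gives $f(n)=e^{\alpha n}$, and a rise proportional to its square gives $f(n)=e^{\alpha n^2}$.

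**Proposition 8** *(Efficiency for exponential costs).* Fix $\alpha>0$.

1. For $f(n)=e^{\alpha n}$, the supremum of the efficiency over all games with at most $I$ EV is $\exp(\Theta(I^{1/3}))$ as $I\to\infty$, with constants depending on $\alpha$.
2. For $f(n)=e^{\alpha n}$, $T=10$ and $C=2$, the efficiency does not tend to one as $I\to\infty$.
3. For $f(n)=e^{\alpha n^2}$, $T=18$ and $C=2$, the efficiency is unbounded in $I$.

*Proof.* 1) Since $q\rho\le I$, we have $\min(q,\sqrt\rho)\le I^{1/3}$. By Prop. 2 and (2),
$$\mathrm{Efficiency}\le e^{\alpha U}\le e^{\alpha(7I^{1/3}+8)}.$$
Conversely, in (5) we have $b_j\le h+c$ with $c=(\ln2)/\alpha$. Hence
$$\rho\le h+c-\frac{m(m+1)}{4m+2}\le h+c-\frac m4.$$
At least half of the loads in (5) are $h$ or more, while the balanced loads are at most $\rho+1$. The efficiency is therefore at least $\frac14e^{\alpha(m/4-1)}$. For $h=m(m+1)$, the game has at most $2(m+1)^3$ EV, so we may take $m=\lfloor(I/2)^{1/3}\rfloor-1$.

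2) Take $m=2$ and $h\ge6$. The first column contains both $h-2$ and $h$, so $\mathrm{TC}>\mathrm{OPT}$ by strict convexity and Prop. 3. Increasing $h$ by one raises every load of (5), and of the balanced profile, by one. The ratio is thus independent of $h$.

3) Take $m=4$. For large $h$ we have $f(h+1)>2f(h)$, so every $b_j$ equals $h$ and $\rho=h-10/9$. The balanced loads are then at most $h-1$. The ratio is at least $f(h)/(2f(h-1))$, which tends to infinity. ∎

These statements keep the power of each EV fixed, as in the atomic model of [1]. They do not contradict the nonatomic result, where the total power is normalized. Indeed, if $\alpha$ is proportional to $1/I$, the upper bound in 1) tends to one.

## V. Conclusion

For identical EV without exogenous load, the best equilibrium of the charging game is optimal, while the quality of the worst one depends strongly on the physical cost. Joule losses are at most $7-4\sqrt2$ times optimal, and this constant is tight. Monomial costs approach the optimum at the worst-case rate $k(k-1)/(6\rho)$. Exponential aging costs can be arbitrarily far from it.

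The exact worst case for other monomials is not determined here. For degree $k$, Prop. 4 gives the lower bound $1+(3-2\sqrt2)(2^k-2)$, and it would be interesting to know for which $k$ this is tight.

## Appendix A: Proof of the bound for Joule losses when no slot is idle

Let $f(n)=n^2$ and fix an equilibrium whose loads are all positive. We show that $\mathrm{TC}\le1.343\,\mathrm{OPT}$.

### Short horizons: $q\le5$

Each column has at most six entries, and consecutive entries differ by at most one. We compare it with any integer column of the same length and sum. Let $a$ be its smallest entry and $z$ its mean. There are three cases.

- All entries are at most $3a$. Averaging $(n-a)(n-3a)\le0$ bounds the mean square by $4az-3a^2\le\frac43z^2$.
- Some entry exceeds $3a$, and $a\ge2$. The entries are then $2,\dots,7$, and their mean square is $139/6<\frac43z^2$.
- Some entry exceeds $3a$, and $a=1$. The entries are $1,2,3,4$ and at most two others, and $6$ can only occur together with $5$. For $n=1,\dots,6$, the quantity $3n^2-4(5n-6)$ equals $7,-4,-9,-8,-1,12$. Its sum over the column is thus at most zero, that is, $\sum n^2\le\frac43\sum(5n-6)$. The right side depends only on the length and the sum of the column, and $5n-6\le n^2$ for every integer $n$.

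In each case the column costs at most $\frac43$ times its cost in an optimal profile. Hence $\mathrm{TC}\le\frac43\mathrm{OPT}$.

### Long horizons: $q\ge6$

*Step 1: one interval.* For $x\ge1$, define
$$\psi(x)=\max_{a\in\{1,2,\dots\}}\{(3a+1)x-a(2a+1)\},\qquad\pi(x)=\frac{9x^2+2x+1}8.$$
The expression in braces equals $\pi(x)-2\big(a-\frac{3x-1}4\big)^2$, so
$$\pi-\tfrac12\le\psi\le\pi.\tag{8}$$
The function $\psi$ is convex with slopes at least $4$. On $[1,3]$ it equals $4x-3+3(x-\frac73)_+$.

For a set $B$ of at most $C$ consecutive slots, let $\mu_B$ and $Q_B$ be the means of $n_t$ and $n_t^2$ over $B$. Suppose that the smallest load in $B$ is $a=n_t$. By (1) and (3), every load in $B$ is at most $n_t+\max(n_{t-C},n_{t+C})\le2a+1$. Averaging $(n-a)(n-2a-1)\le0$ gives
$$Q_B\le\psi(\mu_B).\tag{9}$$

*Step 2: an affine bound.* Let $\mu\ge1$ be the smallest mean load of a window. Let $\ell$ be the affine function which agrees with $\psi$ at $\mu$ and $\mu+1$, and let $\lambda\ge4$ be its slope. By (8),
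$$2\mu+1\le\frac{18\mu+7}8\le\lambda\le\frac{18\mu+15}8.\tag{10}$$

Call $B$ *good* if $\mu_B\ge\mu$ and $Q_B\le\psi(\mu+1)$. Every window is good, because (4) and (9) bound its mean square by $\psi(\mu)+2\mu+1$, which is at most $\psi(\mu+1)$ by (10). A good set satisfies $Q_B\le\ell(\mu_B)$. This follows from (9) and convexity if $\mu_B\le\mu+1$, and from the monotonicity of $\ell$ otherwise.

We claim that $\ell(n)\le\frac43n^2$ for every integer $n\ge0$.

- By convexity, $\ell(1)\le\psi(1)=1$, and hence $\ell(0)<0$.
- If $\mu\ge2$, then $\ell(2)\le\psi(2)=5$. Otherwise $\ell(2)=5+3(2-\mu)(\mu-\frac43)_+\le\frac{16}3$.
- On $[\mu,\mu+1]$, $\ell$ lies below the chord of $\pi$, which is at most $\pi+\frac9{32}$. Elsewhere on $[1,\infty)$, $\ell\le\psi\le\pi$. Thus $\ell(x)\le1.254\,x^2$ for all real $x\ge3$.

Summing the claim over the loads of an optimal profile gives $T\ell(\rho)\le\frac43\mathrm{OPT}$. If $\mathcal T$ can be partitioned into good sets, then $\mathrm{TC}\le T\ell(\rho)$ and the proof is complete. This covers $p=0$.

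*Step 3: the remaining $p$ slots.* Let $p>0$, and put $E_j=\{jC+1,\dots,jC+p\}$ for $0\le j\le q$. The complement of each $E_j$ is a disjoint union of $q$ windows.

Suppose that some $E_j$ has mean at least $\mu$, and take the first one. If $j\ge1$, its mean is below $\mu+1$ by (3), so it is good by (9). If $j=0$, it is good because the loads $n_t=S_t$ are nondecreasing on $\{1,\dots,C\}$, which gives $Q_{E_0}\le Q_{\{1,\dots,C\}}$. In both cases Step 2 applies.

Otherwise, let $E$ be a set $E_j$ with the largest mean $\nu$. Then $I/(q+1)\le\nu<\mu$, and
$$Q_E\le\psi(\nu)\le\psi(\mu)-4(\mu-\nu)=\ell(\nu)+(\lambda-4)(\mu-\nu).$$
Hence $\mathrm{TC}\le T\ell(\rho)+(\lambda-4)\,p\,(\mu-\nu)$.

From $IC\ge qC\mu+p\nu$ we obtain $qC(\mu-\nu)\le IC-T\nu\le I(C-p)/(q+1)$. Since $p(C-p)\le C^2/4$ and $q\ge6$,
$$p(\mu-\nu)\le\frac{IC}{4q(q+1)}\le\frac{T\rho}{168}.$$
Also $T\mu\le IC+p(\mu-\nu)\le\frac{169}{168}T\rho$, so (10) gives $\lambda-4\le2.27\rho-2.125$. Using $\mathrm{OPT}\ge T\rho^2$,
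$$\frac{\mathrm{TC}}{\mathrm{OPT}}\le\frac{T\ell(\rho)}{\mathrm{OPT}}+\frac{2.27-2.125/\rho}{168}.$$
For $\rho\le3$, this is at most $\frac43+0.0093<1.343$. For $\rho\ge3$, it is at most $1.254+0.014<1.343$. ∎

## Appendix B: Proof of the variance bound (7)

The proof bounds the squared differences between two columns by a distance on a circle, and then averages over pairs of columns. Two classical ideas are used, and both are proved below in the form needed. The first is Glaeser's bound on the slope of a nonnegative function [10]. The second is the bound on the mean distance between points of a circle, which goes back to Fejes Tóth [11].

**Lemma 1.** Let $v_1,\dots,v_N$ be real numbers with mean $\bar v$ and $|v_{j+1}-v_j|\le2$. Suppose that all partial sums $G_j=v_1+\dots+v_j$ are nonnegative. Then
$$\sum_j(v_j-\bar v)^2\le2\sum_jG_j+\frac{NG_N}4.\tag{11}$$
If moreover $G_N=0$ and every $G_j$ is at most $M$, then for all $j$,
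$$v_j^2\le4(M-G_j+|v_j|).\tag{12}$$

*Proof.* Put $G_0=0$. Start from a term $v_j>0$ and move in a direction in which a nonpositive term occurs. The positive terms met before the first such term, including $v_j$, sum to at least
$$\sum_{i\ge0}(v_j-2i)_+\ge v_j^2/4.\tag{13}$$

We first prove (11). If all terms are positive, subtract the smallest one from each. This preserves the hypotheses and the left side, and decreases the right side. We may thus assume that there is a last index $l$ with $v_l\le0$. Summation by parts gives
$$\sum_{j\le l}v_j^2=G_lv_l-\sum_{j<l}G_j(v_{j+1}-v_j)\le2\sum_{j<l}G_j.$$
For $j>l$, (13) gives $v_j^2/4\le G_j\le G_N$, so $v_j^2\le2G_j+v_j\sqrt{G_N}$. Since $\sum_{j>l}v_j\le G_N$,
$$\sum_jv_j^2\le2\sum_jG_j+G_N^{3/2}\le2\sum_jG_j+\frac{G_N^2}N+\frac{NG_N}4.$$
Subtracting $N\bar v^2=G_N^2/N$ proves (11).

Now let $G_N=0$. If $v_j>0$, a later term is negative, so (13) gives $M\ge G_{j-1}+v_j^2/4$. If $v_j<0$, the same argument applied to $-v_N,\dots,-v_1$ gives $M\ge G_j+v_j^2/4$. Both imply (12). ∎

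We turn to (7). If $q^2\le\rho/3$, it follows from $|u_t|\le q$. Assume therefore that $q^2>\rho/3$. Then $I/q$, all $z_t$ and all $n_t$ are $\rho+O(\sqrt\rho)$. In particular, the largest load $M$ satisfies $(q+1)M\le I+O(q\sqrt\rho)$.

*Step 1: reduction to pairs of columns.* For $1\le j\le q$, let $\bar u_j$ be the mean of $u_t$ over the window $\{(j-1)C+1,\dots,jC\}$. We have $z_t=\rho(1+O(1/q))$, $|u_t|\le q$ and $u_t^2=O(\rho)$. Hence, for $\epsilon\in\{0,1\}$,
$$(n_t+\epsilon)^k=z_t^k+k\rho^{k-1}\big(u_t+O(1)\big).$$
The sum of $z_t^k$ is the same in all windows, so (4) gives $\bar u_j-\bar u_{j'}=O(1)$. The $u_t$ sum to zero over $\mathcal T$, so $|\sum_j\bar u_j|\le U\le q$. Thus every $\bar u_j$ is $O(1)$.

The last $p$ slots contribute at most $U^2/q=O(\sqrt\rho)$ to $V$. Writing the variance within each of the $q$ windows as half a mean squared difference, we obtain
$$V\le\frac1{2qC^2}\sum_{r,r'=1}^Ce(r,r')+O(\sqrt\rho),\qquad e(r,r')=\sum_{j=0}^{q-1}(u_{r'+jC}-u_{r+jC})^2.\tag{14}$$

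*Step 2: the circle.* Place the columns $1,\dots,C$ in order on a circle. The arc arriving at $r$ has length equal to the number of EV which start in column $r$. Then add $I/6$ to the arc arriving at $1$, and $I/6$ to the arc arriving at $p+1$ (the same arc if $p=0$). The circumference is $4I/3$. Let $\delta(r,r')$ be the shorter distance along the circle.

A uniformly random diameter separates $r$ and $r'$ with probability $\delta(r,r')/(2I/3)$. Any diameter separates at most half of the $C^2$ ordered pairs. Therefore
$$\frac1{C^2}\sum_{r,r'}\delta(r,r')\le\frac I3.\tag{15}$$
It remains to prove that
$$e(r,r')\le2\delta(r,r')+O(q\sqrt\rho),\tag{16}$$
since (14)–(16) give $V\le I/(3q)+O(\sqrt\rho)$, which is (7).

*Step 3: two columns.* Fix $r<r'$, and let $d$ be the number of EV starting in the columns $r+1,\dots,r'$. For $1\le j\le N=q_{r'}$, put
$$v_j=n_{r'+(j-1)C}-n_{r+(j-1)C},\qquad\text{so that}\qquad G_j=S_{r'+(j-1)C}-S_{r+(j-1)C}.$$
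By (3), $|v_{j+1}-v_j|\le2$. The EV counted by $G_j$ all charge at time $r'+(j-1)C$, so $0\le G_j\le M$. Each of the $d$ EV is counted exactly once, so $\sum_jG_j=d$.

Suppose first that the two columns have the same length. The two arcs between them have lengths $d$ and $4I/3-d$. Moreover $G_N=0$ and $e(r,r')\le\sum_jv_j^2$. Inequalities (11) and (12) give
$$e(r,r')\le2d,\qquad e(r,r')\le4(I-d)+O(q\sqrt\rho).$$
Combining these with weights $\frac13$ and $\frac23$ gives $e(r,r')\le2(4I/3-d)+O(q\sqrt\rho)$. This proves (16) in this case.

Suppose next that $r\le p<r'$. The two arcs have lengths $d+I/6$ and $I-d+I/6$. Here $N=q$ and $G_q=n_{r+qC}$, while $z_{r'}-z_r=z_r/q$. Thus $|\bar v-(z_{r'}-z_r)|=|u_{r+qC}|/q\le1$, and (11) gives
$$e(r,r')\le\sum_j(v_j-\bar v)^2+q\le2d+\frac I4+O(q\sqrt\rho).\tag{17}$$

For the other arc, put $w_j=n_{r'+(j-1)C}-n_{r+jC}$ for $1\le j\le q$. Again $|w_{j+1}-w_j|\le2$. The sums
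$$w_j+\dots+w_q=S_{r+(j-1)C}-S_{r'+(j-2)C}$$
count disjoint sets of EV starting outside the columns $r+1,\dots,r'$. They are therefore nonnegative and add up to at most $I-d$. The sum for $j=1$ equals $n_r\le M$. Applying (11) to $w_q,\dots,w_1$ gives
$$\sum_j(w_j-\bar w)^2\le2(I-d)+\frac I4+O(q\sqrt\rho).$$
By (3), $|v_j-w_j|\le1$, and all these terms are $O(\sqrt\rho)$. The centered sums of squares of $v$ and $w$ thus differ by $O(q\sqrt\rho)$. Hence (17) also holds with $I-d$ in place of $d$. Since $I/4\le2\cdot I/6$, this proves (16). ∎
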